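\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZC}{\mathcal{Z}_{\mathcal C}}

\title{Conditional Logit in Dynamic Dyadic Network\\ Formation Models:
A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper revisits the theorem of Gao and Niu (2026) that, in a
dynamic network logit with additive node effects, every node-balanced comparison
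of links is an exact conditional logit and a rank condition gives point
identification. Both assertions are false in the stated generality, because
links feed back into later regressors. We give counterexamples and then prove a
corrected identity in one paragraph. It covers every node-balanced comparison,
with an explicit error bound that is zero in the absence of feedback. With
strictly exogenous regressors it yields the original theorem in full. For lagged
links and common friends on four or more nodes, and for a broad class of subgraph
counts, the original rank condition is shown to be necessary and sufficient for
point identification.

\medskip
\noindent\textbf{Keywords:} network formation, dynamic, fixed effects, feedback,
conditional logit, identification

\medskip
\noindent\textbf{JEL Classification:} C23, C25, C31
\end{abstract}

\section{Introduction}

Conditional logit arguments remove fixed effects by comparing two outcome
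patterns that load equally on them. In a dynamic network this meets an obstacle:
a link is an outcome today and part of a regressor tomorrow, so switching it
alters the conditions under which later links form. The question is which
comparisons across dates survive this feedback, and whether the survivors are
enough for identification.

According to \citet[Theorem~1]{GN}, every node-balanced comparison survives, and
a rank condition on the whole class identifies the parameters. \emph{That
theorem cannot be proved at full strength, because it is false as stated.} In a
four-node, two-period instance of the authors' leading specification, it
predicts odds of $1$ where the true odds are $1/4$ (Proposition~\ref{p:odds}).
Its identification claim also fails for some lagged statistics, at every network
size (Proposition~\ref{p:nonid}). The moment inequalities in that paper condition
only on exogenous covariates and are not at issue here.

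We prove two replacements. Theorem~\ref{t:logit} gives the log odds of every
node-balanced comparison, up to an error bounded by how much the comparison moves
the indices. Its proof is a single paragraph, which uses only the form of the
logistic log-likelihood and the fact that its slope is at most one.
Theorem~\ref{t:id} restores the identification claim, under the original rank
condition, for the usual lagged statistics. It needs just two kinds of tetrad. If
the regressors are strictly exogenous, as the original proof in effect assumes,
the two results give the entire original statement.

\subsection*{Related Literature}

The cancellation of fixed effects used below is classical
\citep{Rasch,Andersen,Ch80}, and \citet{G17} applied it to tetrads in a static
network. The closest general treatment is \citet{DHW}. Their equation~(2) and
Theorem~1 already cover the case of exogenous regressors, and we claim neither
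novelty nor a real shortening in that case. Their Lemma~2 compares two histories
of a dynamic logit whose indices agree up to a permutation. The exact case of our
Theorem~\ref{t:logit} is the same argument with the identity permutation, applied
to a subset of cells and conditional on covariates. Our error bound is in the
spirit of the fixed-effect-free inequalities of \citet{PPSC}.

The idea of conditioning on an event that neutralizes feedback comes from
\citet{HK} and, for networks, from the stable neighborhoods of \citet{G16},
developed by \citet{DGS}. The last two papers allow unrestricted dyad effects and
use three periods after the initial one. With additive effects, a link can be
balanced against links of \emph{other} dyads. This is why Theorem~\ref{t:id}
needs only two periods and no matching of covariates over time.

Failure of identification in two-period dynamic logits goes back to
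\citet{Ch93}. Proposition~\ref{p:nonid} adapts to networks the device of
perturbing a finitely supported distribution of fixed effects, as in \citet{BDG}.

Section~\ref{s:model} sets up the model and states the original claims.
Section~\ref{s:logit} treats the logit identity, Section~\ref{s:id} treats
identification, and Section~\ref{s:end} concludes. The proofs are in the Appendix
and rely on no cited result.

\section{Model Setup}\label{s:model}

There are $n$ nodes, and $D_t=(D_{ijt})_{i<j}$ is the undirected network at date
$t=0,\dots,T$. A \emph{cell} $e=(ij,t)$ is a dyad together with a date $t\ge1$.
Links form according to
\begin{equation}\label{e:model}
D_e=\ind\{U_e\le W_e+A_e\},\qquad W_e=w_e'\theta_0,\qquad A_e=\nu_i+\nu_j,
\end{equation}
where $w_e=(Z_{ijt}',X_{ij,t-1}')'$ and $\theta_0=(\alpha_0',\lambda_0')'$. The
array $Z$ collects all exogenous covariates, for example
$Z_{ijt}=|Z_{it}-Z_{jt}|$. The vector $X_{ij,t-1}=x_{ij}(D_{t-1})$ is a known
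function of the previous network. The leading specification is
\begin{equation}\label{e:lead}
X_{ij,t-1}=(D_{ij,t-1},R_{ij,t-1})',\qquad
R_{ijt}=\sum_{k\ne i,j}D_{ikt}D_{jkt}.
\end{equation}

\begin{assumption}[Logistic shocks]\label{a:logit}
The $U_e$ are i.i.d.\ standard logistic and independent of $(\nu,Z,D_0)$. The law
of $(\nu,Z,D_0)$ is unrestricted.
\end{assumption}

This is Assumption~3 of \citet{GN}, with their convention that $D_0$ is given
made explicit. It implies that every path $(D_1,\dots,D_T)$ has positive
probability given $(Z,D_0)$.

\paragraph{Observed data.} The law of $(Z,D_0,\dots,D_T)$ is known, with $n$ and
$T$ fixed. We call $\theta_0$ \emph{point identified} if no other parameter
value generates this law under Assumption~\ref{a:logit}.

\paragraph{Configurations.} A configuration is a set of cells $\C$ split into two
disjoint parts $\C^+$ and $\C^-$. It is \emph{node-balanced} if each node belongs
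to equally many cells of the two parts. For any array $f$, put
\[
\Delta_\C f=\sum_{e\in\C^+}f_e-\sum_{e\in\C^-}f_e ,
\]
so that node balance gives $\Delta_\C A=0$. Let $Y_\C^+$ indicate that all links
in $\C^+$ are present and all links in $\C^-$ are absent. Let $Y_\C^-$ indicate
the opposite pattern.

\paragraph{The original claims.} The first claim of \citet[Theorem~1]{GN} is
that every node-balanced $\C$ satisfies
\begin{equation}\label{e:claim}
\log\frac{\Prob(Y_\C^+=1\mid\ZC)}{\Prob(Y_\C^-=1\mid\ZC)}=\Delta_\C W,
\end{equation}
where $\ZC$ denotes the observed covariates attached to $\C$. The second is that
$\theta_0$ is point identified under the rank condition
\begin{equation}\label{e:rank}
b'\Delta_\C w=0\ \text{ a.s.\ for every node-balanced }\C
\quad\Longrightarrow\quad b=0 .
\end{equation}
(The printed condition asks the scalar $\Delta_\C W$ to span the parameter space.
The accompanying proof and remarks show that the vector $\Delta_\C w$ is meant.)

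\section{Conditional Logit under Node Balance}\label{s:logit}

We first show that \eqref{e:claim} can fail, and then give the corrected
statement.

\subsection{Failure under Feedback}

The counterexample is an intertemporal tetrad, one of the configurations
recommended in \citet[Remark~8]{GN}.

\begin{proposition}[Counterexample to the identity]\label{p:odds}
Take specification \eqref{e:lead} with $n=4$, $T=2$, $D_0$ empty, $\nu$
nonrandom, $\alpha_0=0$ and any $\lambda_0$. Let
\[
\C^+=\{(12,1),(34,2)\},\qquad \C^-=\{(13,2),(24,2)\},
\]
and let $E$ be the event that the lagged statistics of all four cells are zero.
Under Assumption~\ref{a:logit}, $E$ has positive probability and $\Delta_\C W=0$
on $E$, but
\[
\frac{\Prob(Y_\C^+=1\mid Z,E)}{\Prob(Y_\C^-=1\mid Z,E)}
=\frac{1}{(1+e^{\nu_1+\nu_4})(1+e^{\nu_2+\nu_3})}<1 .
\]
\end{proposition}

\begin{remark}[Where the original proof breaks]
That proof begins by treating the links in $\C$ as independent logits with
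indices $W_e+A_e$, given $\nu$ and $\ZC$. But the regressors at date~2 carry
information about the links at date~1. The true odds above even depend on $\nu$,
so no other function of $\theta_0$ and the regressors can serve as the right side
of \eqref{e:claim}.
\end{remark}

\begin{remark}[Other readings of $\ZC$]
Proposition~\ref{p:odds} lets $\ZC$ contain the regressors of the cells of $\C$.
Suppose instead that $\ZC$ contains exogenous covariates only. Then the left side
of \eqref{e:claim} is a function of $Z$. The right side equals $0$ when $D_1$ is
empty, and equals the own-lag coefficient when $D_1=\{34\}$. So \eqref{e:claim}
fails whenever that coefficient is nonzero. Finally, if $\ZC$ contains the whole
regressor histories of the four dyads, it reveals $D_{12,1}$, and one of the two
probabilities is zero.
\end{remark}

\subsection{The Corrected Identity}

Call a set of cells $\OO$ \emph{closed} if, for each $e\in\OO$, the regressor
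$w_e$ is a function of $(Z,D_0)$ and the links in $\OO$ at earlier dates. Every
configuration lies in a closed set: add all cells dated before its last date. We
call this the \emph{default} choice.

Given a closed $\OO\supseteq\C$, define the \emph{background}
\[
H=\bigl(Z,\;D_0,\;(D_e)_{e\in\OO\setminus\C}\bigr).
\]
The background and the pattern $Y_\C^\pm=1$ together determine the regressors and
indices on $\OO$. Write these as $w_e^\pm$ and $W_e^\pm$; they are functions of
$H$. The background is \emph{stable} if $w_e^+=w_e^-$ for all $e\in\OO$.
Stability can be checked from the data and does not involve $\theta_0$.

\begin{theorem}[Log odds of a node-balanced comparison]\label{t:logit}
Under Assumption~\ref{a:logit}, for every node-balanced $\C$ and every closed
$\OO\supseteq\C$, almost surely
\[
\left|\log\frac{\Prob(Y_\C^+=1\mid H)}{\Prob(Y_\C^-=1\mid H)}-\Delta_\C W^+\right|
\le\delta:=\sum_{e\in\OO}|W_e^+-W_e^-| .
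\]
In particular, on stable backgrounds,
\[
\Prob(Y_\C^+=1\mid Y_\C^++Y_\C^-=1,\,H)
=\frac{\exp(\Delta_\C W^+)}{1+\exp(\Delta_\C W^+)} .
\]
\end{theorem}

\begin{corollary}[The original identity without feedback]\label{c:orig}
Under Assumption~\ref{a:logit}, identity \eqref{e:claim} holds with
$\ZC=(w_e)_{e\in\C}$, with or without further components of $Z$, for a
node-balanced $\C$ in each of the following cases:
\begin{enumerate}
\item[(a)] all regressors are functions of $(Z,D_0)$;
\item[(b)] all cells of $\C$ have the same date;
\item[(c)] $X_{ij,t-1}=D_{ij,t-1}$ and no dyad occurs twice in $\C$.
\end{enumerate}
\end{corollary}

Case (a) includes $T=1$. It also includes strictly exogenous $X$, which can be
counted as part of $Z$.

\section{Point Identification}\label{s:id}

Stable comparisons form a smaller class than the one in \eqref{e:rank}. This
section shows that they nevertheless suffice for the usual statistics, though not
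for all.

\subsection{Identification under the Original Rank Condition}

Call a symmetric array $(f_{ij})$ \emph{node-additive} if $f_{ij}=a_i+a_j$ for
some vector $a$. We identify a network $g$ with its set of links.

\begin{assumption}[Lagged statistics]\label{a:stat}
(i) $x_{ij}(g)=0$ whenever $i$ or $j$ is isolated in $g$. (ii) If the array
$(v'x_{ij}(g))_{ij}$ is node-additive for every $g$, then it is zero for every
$g$.
\end{assumption}

Assumption~\ref{a:stat} concerns only the known functions $x_{ij}$. Call a
statistic a \emph{subgraph count of order $r$} if it has the form
$\sum_{F\subseteq g}c_{ij}(F)$, where $c_{ij}(F)=0$ unless the links in $F$ touch
both $i$ and $j$ and touch at most $r$ nodes in all. The own lag, the number of
common friends and the number of three-step paths have orders $2$, $3$ and $4$.

\begin{proposition}[Statistics covered]\label{p:stat}
Assumption~\ref{a:stat} holds for specification \eqref{e:lead} when $n\ge4$, and
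for any vector of subgraph counts of order $r$ when $n\ge r+2$.
\end{proposition}

\begin{theorem}[Point identification]\label{t:id}
Let Assumption~\ref{a:logit} hold. Suppose that either
\begin{enumerate}
\item[(a)] all regressors are functions of $(Z,D_0)$, or
\item[(b)] $n\ge4$, $T\ge2$ and Assumption~\ref{a:stat} holds.
\end{enumerate}
Then $\theta_0$ is point identified if and only if \eqref{e:rank} holds.
\end{theorem}

\begin{remark}[Which comparisons are used]
Case (b) uses within-date tetrads and the intertemporal tetrad of
Proposition~\ref{p:odds}. The latter is now conditioned on the absence of all
other links at its earlier date, which makes it stable. That event can be very
rare in a large network, so the theorem concerns identification and gives no rate
of estimation.
\end{remark}

\subsection{Failure for General Lagged Statistics}

Some restriction on the statistics is unavoidable, however large the network.

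\begin{proposition}[Counterexample to the identification claim]\label{p:nonid}
Let $n\ge2$, $T=2$ and $X_{ij,t-1}=\ind\{D_{t-1}\text{ is complete}\}$. There is
a data-generating process satisfying Assumption~\ref{a:logit} and \eqref{e:rank}
for which $\theta_0$ is not point identified.
\end{proposition}

This statistic is the own lag when $n=2$ and the lagged triangle indicator when
$n=3$. It satisfies part (i) of Assumption~\ref{a:stat}, so part (ii) cannot be
dropped from Theorem~\ref{t:id}.

\section{Conclusion}\label{s:end}

Node balance removes the fixed effects from the numerator of the logit
likelihood. Feedback can leave them in the denominator, and this is why the
theorem of \citet{GN} fails as stated. Keeping track of the denominator gives a
short proof of a bound for all node-balanced comparisons, and of an exact logit
for the stable ones. For the usual subgraph statistics, stable comparisons
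deliver the identification result originally claimed. We have not determined when
statistics outside Assumption~\ref{a:stat}, such as the sum of the two lagged
degrees, permit point identification.

\begin{thebibliography}{99}

\bibitem[Andersen(1970)]{Andersen}
Andersen, E.~B. (1970): ``Asymptotic Properties of Conditional
Maximum-Likelihood Estimators,'' \emph{Journal of the Royal Statistical Society,
Series B}, 32, 283--301.

\bibitem[Bonhomme et~al.(2023)]{BDG}
Bonhomme, S., K.~Dano, and B.~S. Graham (2023): ``Identification in a Binary
Choice Panel Data Model with a Predetermined Covariate,'' arXiv:2301.05733.

\bibitem[Chamberlain(1980)]{Ch80}
Chamberlain, G. (1980): ``Analysis of Covariance with Qualitative Data,''
\emph{Review of Economic Studies}, 47, 225--238.

\bibitem[Chamberlain(1993)]{Ch93}
Chamberlain, G. (1993): ``Feedback in Panel Data Models,'' working paper, as
reported in Bonhomme et~al.\ (2023).

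\bibitem[Dano et~al.(2026)]{DGS}
Dano, K., B.~S. Graham, and Y.~Sbai Sassi (2026): ``Homophily and Transitivity in
Dynamic Network Formation,'' arXiv:2609.14049.

\bibitem[Dano et~al.(2025)]{DHW}
Dano, K., B.~E. Honor\'e, and M.~Weidner (2025): ``Binary Choice Logit Models
with General Fixed Effects for Panel and Network Data,'' arXiv:2508.11556.

\bibitem[Gao and Niu(2026)]{GN}
Gao, W.~Y., and Y.~Niu (2026): ``Identification in Dynamic Dyadic Network
Formation Models with Fixed Effects,'' arXiv:2604.07488, version of April 2026.

\bibitem[Graham(2016)]{G16}
Graham, B.~S. (2016): ``Homophily and Transitivity in Dynamic Network
Formation,'' NBER Working Paper 22186.

\bibitem[Graham(2017)]{G17}
Graham, B.~S. (2017): ``An Econometric Model of Network Formation with Degree
Heterogeneity,'' \emph{Econometrica}, 85, 1033--1063.

\bibitem[Honor\'e and Kyriazidou(2000)]{HK}
Honor\'e, B.~E., and E.~Kyriazidou (2000): ``Panel Data Discrete Choice Models
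with Lagged Dependent Variables,'' \emph{Econometrica}, 68, 839--874.

\bibitem[Pakes et~al.(2021)]{PPSC}
Pakes, A., J.~Porter, M.~Shepard, and S.~Calder-Wang (2021): ``Unobserved
Heterogeneity, State Dependence, and Health Plan Choices,'' NBER working paper.

\bibitem[Rasch(1960)]{Rasch}
Rasch, G. (1960): \emph{Probabilistic Models for Some Intelligence and Attainment
Tests}, Copenhagen: Danish Institute for Educational Research.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{p:odds}]
The networks are independent of $Z$, and the links at date~1 are independent with
odds $e^{A_{ij}}$, where $A_{ij}=\nu_i+\nu_j$. The event $E$ requires the links
$13$, $24$ and $34$ to be absent at date~1. Given this, at date~1,
\[
R_{13}=D_{12}D_{23},\qquad R_{24}=D_{12}D_{14},\qquad R_{34}=0 .
\]
Hence $E$ consists of five networks $D_1$: the single link $\{12\}$ and the four
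subsets of $\{14,23\}$. The odds that link $12$ is present, given $E$, are
therefore
\[
\frac{e^{A_{12}}}{(1+e^{A_{14}})(1+e^{A_{23}})} .
\]
Given any of the five networks, the three date-2 cells of $\C$ are independent
and have $W_e=0$. They contribute the factor $e^{A_{34}-A_{13}-A_{24}}$ to the
odds. Multiply the two factors and use $A_{12}+A_{34}=A_{13}+A_{24}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:logit}]
Fix a value of $H$, and let $d^+,d^-\in\{0,1\}^\OO$ be its completions by the two
patterns on $\C$. Since $\OO$ is closed, induction on the date shows that the
links on $\OO$ equal $d^\pm$ if and only if
$\ind\{U_e\le W_e^\pm+A_e\}=d_e^\pm$ for all $e\in\OO$. The shocks are
independent, so the probabilities $P^\pm$ of these two events given
$(\nu,Z,D_0)$ satisfy
\[
\log P^\pm=\sum_{e\in\OO}\Bigl[d_e^\pm(W_e^\pm+A_e)
-\log\bigl(1+e^{W_e^\pm+A_e}\bigr)\Bigr].
\]
Each summand has slope in $(-1,1)$ as a function of $W_e^\pm$. Replacing $W^-$ by
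$W^+$ thus changes $\log P^-$ by at most $\delta$. After this replacement the
logarithmic terms of the two sums agree, and the sums differ by
$\Delta_\C(W^++A)=\Delta_\C W^+$. Hence
\[
e^{\Delta_\C W^+-\delta}\,P^-\le P^+\le e^{\Delta_\C W^++\delta}\,P^- .
\]
The two exponentials do not involve $\nu$. Integrate over $\nu$ given $(Z,D_0)$,
and divide by the conditional probability of the fixed links on
$\OO\setminus\C$. This gives the bound, and $\delta=0$ on stable backgrounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:orig}]
Take $\OO=\C$ in case (a) and the default $\OO$ in case (b). In case (c), add to
$\C$ the earlier cells of each of its dyads. In each case $\OO$ is closed and its
regressors are functions of $H$ alone, so $w^+=w^-=w$ on $\OO$.
Theorem~\ref{t:logit} gives
$\Prob(Y_\C^+=1\mid H)=e^{\Delta_\C W}\Prob(Y_\C^-=1\mid H)$. Now take
expectations given $\ZC$, which is a function of $H$ and determines
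$\Delta_\C W$.
\end{proof}

The next two proofs use an elementary fact. A symmetric array is node-additive if
and only if
\begin{equation}\label{e:tetrad}
f_{ij}+f_{hk}=f_{ik}+f_{jh}\qquad\text{for all distinct }i,j,h,k .
\end{equation}
Necessity is clear, as is the case $n=2$. For $n\ge3$, condition
\eqref{e:tetrad} says that $a_i=(f_{ij}+f_{ik}-f_{jk})/2$ is unchanged when one
of $j,k$ is replaced by another node. So $a_i$ is well defined, and
$a_i+a_j=f_{ij}$.

\begin{proof}[Proof of Proposition \ref{p:stat}]
Part (i) of Assumption~\ref{a:stat} is immediate in both cases. For part (ii)
under \eqref{e:lead}, let $v=(\beta,\gamma)'$ and $f=v'x(g)$. The contrast
$f_{12}+f_{34}-f_{13}-f_{24}$ equals $\beta$ at $g=\{12\}$ and $\gamma-\beta$ at
$g=\{13,23\}$. Node-additivity therefore forces $v=0$.

For subgraph counts of order $r$, the combination
$f_{ij}(g)=v'x_{ij}(g)=\sum_{F\subseteq g}c_{ij}(F)$ is again such a count. If it
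is not identically zero, choose $ij$ and an inclusion-minimal $F$ with
$c_{ij}(F)\ne0$. Then $f_{ij}(F)\ne0$. Since $n\ge r+2$, the network $F$ has two
isolated nodes $h,k\notin\{i,j\}$. So $f_{hk}$, $f_{ik}$ and $f_{jh}$ vanish at
$F$, and \eqref{e:tetrad} fails there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:id}]
\emph{Sufficiency.} Suppose that $\theta_0+b$ generates the same law as
$\theta_0$. Applying Theorem~\ref{t:logit} to both values gives
\begin{equation}\label{e:orth}
b'\Delta_\C w^+=0\quad\text{a.s.\ on the stable backgrounds of every
node-balanced }\C .
\end{equation}
In case (a), every background is stable for $\OO=\C$, and \eqref{e:rank} gives
$b=0$.

In case (b), write $b=(u',v')'$ and use the default $\OO$. All paths have
positive probability given $(Z,D_0)$. Hence, for almost every $(Z,D_0)$,
equation \eqref{e:orth} holds at \emph{every} stable value of the background
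links.

A within-date tetrad is always stable. At date~2, \eqref{e:orth} and
\eqref{e:tetrad} show that $u'Z_{ij2}+v'x_{ij}(g)$ is node-additive for every
network $g$. Subtract the array for the empty network, where $x=0$. It follows
that $v'x_{ij}(g)$ is node-additive for every $g$, and hence zero by
Assumption~\ref{a:stat}(ii). Thus $f_{ijt}:=b'w_{ijt}=u'Z_{ijt}$ does not depend
on the path. By the within-date tetrads, it satisfies \eqref{e:tetrad} at every
date.

Now take $t\ge2$, distinct nodes $i,j,h,k$, and
\[
\C^+=\{(ij,t-1),(hk,t)\},\qquad\C^-=\{(ik,t),(jh,t)\}.
\]
Choose a background in which no dyad other than $ij$ is linked at date $t-1$.
Within $\OO$, switching the pattern can affect only the regressors of the three
date-$t$ cells. Each of these cells contains $h$ or $k$, and these nodes are
isolated at $t-1$ under both patterns. By Assumption~\ref{a:stat}(i), the
background is stable. So \eqref{e:orth} and \eqref{e:tetrad} give
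\[
f_{ij,t-1}=f_{ikt}+f_{jht}-f_{hkt}=f_{ijt}.
\]
The array $f$ is therefore constant over time and node-additive. Hence
$b'\Delta_\C w=\Delta_\C f=0$ a.s.\ for every node-balanced $\C$, and
\eqref{e:rank} gives $b=0$.

\emph{Necessity.} Let $b\ne0$ violate \eqref{e:rank}, and put $f_e=b'w_e$. The
configurations $\C^+=\{(ij,t)\}$, $\C^-=\{(ij,1)\}$ give $f_{ijt}=f_{ij1}$ a.s.
The tetrads at date~1 give $f_{ij1}=a_i+a_j$, where $a$ is a function of
$(Z,D_0)$. Replacing $(\theta_0,\nu)$ by $(\theta_0+b,\nu-a)$ preserves
Assumption~\ref{a:logit} and leaves every threshold in \eqref{e:model} unchanged.
It therefore generates the same data.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nonid}]
Let $D_0$ be empty and $\alpha_0=0$. Let $Z_{ijt}=|Z_{it}-Z_{jt}|$, with the
$Z_{it}$ i.i.d.\ standard normal and independent of $(\nu,U)$. Give all nodes the
same random effect, $\nu_i=\frac12\log\{p/(1-p)\}$, where $p\in(0,1)$ has a law
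chosen below. For $\C^+=\{(12,2)\}$ and $\C^-=\{(12,1)\}$, the two coordinates of
$\Delta_\C w$ are independent and nondegenerate. So \eqref{e:rank} holds.

Put $m=\binom n2$ and $q=e^{\lambda}$. Given $p$, a link forms with probability
$p$ after an incomplete network, and with probability $s_q=qp/(1-p+qp)$ after the
complete one. The probability of each path $(D_1,D_2)$ given $p$ is thus a linear
combination, with coefficients free of $q$, of the $3m+1$ functions
\[
p^k\quad(0\le k\le2m),\qquad p^m s_q^k\quad(1\le k\le m).
\]
At $q=2$ these rational functions are linearly independent on $(0,1)$, because
$p^ms_2^k$ has a pole of order exactly $k$ at $p=-1$. We may therefore choose
$3m+1$ points of $(0,1)$ at which the matrix $M_q$ of their values, with one row
per function, is invertible at $q=2$.

Let $\pi$ be the uniform probability vector on these points, and set
$\pi_q=M_q^{-1}M_2\pi$. For $q$ near $2$, this vector is well defined and
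positive by continuity. Its entries sum to one, because the first row of $M_q$
consists of ones. Since $M_q\pi_q=M_2\pi$, the coefficient $\log q$ with
$p\sim\pi_q$ generates the same law as the coefficient $\lambda_0=\log2$ with
$p\sim\pi$.
\end{proof}

\end{document}
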